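\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\epsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\textbf{How well can we reconstruct the ancestral state without branch lengths? Sharp rates on star trees}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
The ancestral state of a continuous trait can be reconstructed consistently under several standard models when the tree has bounded height, known branch lengths and many lineages near the root.
We determine how much accuracy is lost when only an upper bound $h$ on the branch lengths is known.
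We consider a star tree with $n$ leaves, known model parameters and an ancestral state in a bounded interval.
Under the Ornstein-Uhlenbeck model, the minimax error is $n^{-\gamma+o(1)}$.
The exponent $\gamma$ equals $1/2$ if and only if $h$ is at most half of the phylogenetic half-life.
Beyond this threshold it is given by an explicit formula involving an elliptic integral, and it is of order $h^{-2}$ for large $h$.
Under reflected and bounded Brownian motion with variance parameter $\sigma^2$, the minimax error over ancestral states in $[0,1]$ is asymptotic to $(\pi\sigma/4)\sqrt{h/\log n}$.
Under the Cox-Ingersoll-Ross model, it is at least of order $1/\log n$ over the same interval.
The lower bounds hold for every tree topology.

\medskip
\textbf{Keywords:} ancestral state reconstruction, unknown branch lengths, minimax lower bound, phase transition, Ornstein-Uhlenbeck, bounded Brownian motion.
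\end{abstract}

\section{Introduction}

Methods for ancestral state reconstruction take a tree and the trait values at its leaves, and return an estimate of the trait value at the root.
The branch lengths tell such a method how much evolution separates each species from the root.
They are often the least reliable part of the input.
Even when the dates of the nodes are known, the trait may have evolved at a different pace in each lineage.
It is therefore useful to know how much of the theory depends on them.

With known branch lengths, consistency is well understood.
\citet{ane} characterized the consistency of the maximum likelihood estimator under Brownian motion.
For discrete traits on nested trees of bounded height, \citet{fan} identified the \emph{big bang condition}: the number of lineages within any fixed distance of the root tends to infinity.
\citet{hodinh} showed that this condition also governs Brownian motion.
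\citet{vu} extended it to a class of continuous models that contains the Ornstein-Uhlenbeck (OU), reflected Brownian motion (RBM), bounded Brownian motion (BBM) and Cox-Ingersoll-Ross (CIR) models.
Their estimator corrects each observation using the depth of its leaf, and they ask whether consistency survives when the branch lengths are unknown.
The closest work on unknown lengths is that of \citet{hosusko}.
They study discrete traits on star trees, show that maximum likelihood can be inconsistent, and construct an alternative estimator.
As they observe, the lengths are incidental parameters in the sense of \citet{neyman}.
To our knowledge, no minimax rate for this problem is available under any of the four continuous models above.

In this paper, we show that unknown branch lengths can make \emph{every} estimator much slower.
We work on the star tree, where the big bang condition holds in its strongest form.
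Its $n$ edge lengths are unknown, possibly unequal, and at most $h$.
Under the OU model with selection strength $\alpha$, we find the exact exponent of the minimax error for every $h$.
It equals $1/2$ up to $h=(\log 2)/(2\alpha)$, is strictly smaller afterwards, and behaves like $\pi^2/(2\alpha^2h^2)$ for large $h$.
With known lengths it is $1/2$ for all $h$.
For the other three models, with the ancestral state in $[0,1]$, the error decays at best logarithmically, and we find its exact asymptotics for the RBM and BBM models.
For the BBM model, no polynomial rate is possible even if the ancestral state is known to be far from the bounds.

Several of our tools come from the theory of functional estimation.
The use of tests between convex sets of distributions, and of the associated duality, follows \citet{donoho} and \citet{juditsky}.
\citet{psw} and \citet{pw} combined this duality with complex analysis to find transitions from parametric to slower rates.
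Those papers concern linear functionals of a mixing distribution, whereas our parameter is the starting point of the process that is being mixed.
The main work here is to solve the resulting extremal problem.
Our test functions are modelled on the products that \citet{newman} used for rational approximation of $|x|$.

\section{Mathematical formulation}

Let $P_t(x,\cdot)$ be the transition law of the trait.
All parameters of this law are known, and so is a number $h>0$.
On a star tree with ancestral state $\rho$ and edge lengths $\mathbf t=(t_1,\dots,t_n)\in(0,h]^n$, the observations $Y_1,\dots,Y_n$ are independent and $Y_i\sim P_{t_i}(\rho,\cdot)$.

\begin{definition}[minimax error]
For a compact set $\Theta$ of ancestral states,
\[
R_n(\Theta)=\inf_{\hat\rho}\ \sup_{\rho\in\Theta,\ \mathbf t\in(0,h]^n}\E_{\rho,\mathbf t}\,|\hat\rho(Y_1,\dots,Y_n)-\rho|.
\]
\end{definition}

If $\mathbf t$ is known, the variance bound in \citet[Section 3.2]{vu} applies.
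Their estimator, restricted to a compact interval, then has error $O(n^{-1/2})$ under the OU and CIR models.
Under the RBM and BBM models its error is $O(n^{-1/4})$, and $O(n^{-1/2})$ away from the bounds.

A lower bound on $R_n(\Theta)$ also holds for any other rooted topology with $n$ leaves and height at most $h$.
This remains true if all internal nodes are known to lie within an arbitrarily small distance of the root.
Indeed, shrink the internal edges while keeping the leaf depths fixed.
In all four models the transition densities are continuous in $L^1$ as functions of the starting point and of $t>0$.
Hence the law of the observations converges in total variation to the law on the star tree.
The errors converge too, because we may restrict attention to bounded estimators.

We call a law of the form $\int P_t(\rho,\cdot)\,m(dt)$, with $m$ a probability measure on $(0,h]$, a \emph{$\rho$-mixture}.
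We identify laws with their densities and write $\chi^2(P',P)=\int(P'-P)^2/P$.
The following lemma is Le Cam's two-point bound.

\begin{lemma}\label{lem:lecam}
Let $P$ be a $\rho$-mixture and $P'$ a $\rho'$-mixture, all possibly depending on $n$.
If $\chi^2(P',P)=o(1/n)$ or $d_\TV(P',P)=o(1/n)$, then $R_n(\{\rho,\rho'\})\ge(1/2-o(1))|\rho-\rho'|$.
\end{lemma}

\begin{proof}
Draw the edge lengths independently from the mixing measure.
The data then have law $P^{\otimes n}$ or $P'^{\otimes n}$.
The two expected errors of any estimator add up to at least $|\rho-\rho'|\{1-d_\TV(P^{\otimes n},P'^{\otimes n})\}$.
This total variation distance is at most $n\,d_\TV(P',P)$, and also at most $\{(1+\chi^2(P',P))^n-1\}^{1/2}$.
\end{proof}

Below, $c$ and $C$ are positive constants that may change from line to line.
They do not depend on $n$, on the edge lengths, or on the large parameters $N$ and $K$ introduced later.

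\section{The exact exponent under the Ornstein-Uhlenbeck model}

The OU model \citep{hansen} is $dY=\alpha(\mu-Y)\,dt+\sigma\,dB$ with $\alpha,\sigma>0$.
Its phylogenetic half-life is $(\log 2)/\alpha$.
Let $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\varphi)^{-1/2}d\varphi$ be the complete elliptic integral of the first kind, and define
\begin{equation}\label{eq:gamma}
q=e^{-2\alpha h},\qquad
J=\frac{2}{\pi^2}\int_0^{\max\{1-2q,\,0\}}\frac{k\,\mathbf K(k)}{1-k^2}\,dk,\qquad
\gamma=\frac1{2(1+J)}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Under the OU model, for every compact interval $\Theta$ of positive length and every $h>0$,
\[
R_n(\Theta)=n^{-\gamma+o(1)}.
\]
In particular, the exponent equals $1/2$ if and only if $h\le(\log2)/(2\alpha)$.
If this inequality is strict, then $R_n(\Theta)$ is of exact order $n^{-1/2}$.
\end{theorem}

When $h$ equals $1$, $2$, $5$ and $10$ half-lives, $\gamma$ is approximately $0.48$, $0.39$, $0.19$ and $0.07$.
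Since $\mathbf K(k)\sim-\frac12\log(1-k^2)$ as $k\to1$, we have $\gamma\sim\pi^2/(2\alpha^2h^2)$ as $h\to\infty$.

We replace the trait by $(Y-\mu)\sqrt{2\alpha}/\sigma$ and put $r_i=e^{-\alpha t_i}$ and $r_0=\sqrt q$. Then
\[
Y_i\sim\mathcal N(r_i\rho,\,1-r_i^2),\qquad r_i\in[r_0,1).
\]
Let $p_r(x,\cdot)$ be the density of $\mathcal N(rx,1-r^2)$.
To a test function $\psi$ we associate its mean
\begin{equation}\label{eq:u}
u(r,x)=\int\psi(y)\,p_r(x,y)\,dy.
\end{equation}

The idea of the proof is as follows.
If $\psi$ has a finite variance at depth $h$, then $u$ extends analytically in $r$ to the Cassini region
\[
\Omega=\{r\in\mathbb C:|r^2-q|<1-q\}=\Big\{r:\Re\frac1{1-r^2}>\frac1{2(1-q)}\Big\}.
\]
This region is connected exactly when $q<1/2$, which is the source of the phase transition.
A test function that locates $\rho$ accurately must make $u(r,\rho)$ small compared with $u_x(r,\rho)$ for all $r\in[r_0,1)$.
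It turns out that $u_x(r,\rho)$ can be about as large as $u(-r,\rho)$, but not larger.
We are thus led to analytic functions that are much smaller on $[r_0,1)$ than on its mirror image.
Section \ref{sec:potential} constructs the potential that describes the extremal functions.
Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs an estimator that attains it.

\subsection{An extremal potential}\label{sec:potential}

Assume that $q<1/2$.
The disc $\{s:|s-q|<1-q\}$ then contains $0$, so $\Omega$ is star-shaped and $\lambda\overline\Omega\subset\lambda'\Omega$ whenever $0<\lambda<\lambda'$. Put
\[
w(r)=r\sqrt{\frac{1-q}{1-2q+qr^2}},\qquad z(r)=\log\frac{1+w(r)}{1-w(r)}.
\]
As a function of $r^2$, $w^2$ is a M\"obius map of that disc onto the unit disc which fixes $0$ and $1$.
Hence $z$ is an odd conformal map of $\Omega$ onto the strip $\{|\Im z|<\pi/2\}$.
It is real and increasing on $(-1,1)$, it preserves the sign of the real part, and $\cosh z(r_0)=1/(1-2q)$.

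We will work in a slightly dilated region $\lambda\Omega$, with $\lambda<1$ for the lower bound and $\lambda>1$ for the upper bound.
For $\lambda>r_0$, set $a=z(r_0/\lambda)$ and define $y(\theta)\geq a$ by $\sinh y(\theta)=\sinh a\cosh\theta$. Let
\begin{equation}\label{eq:W}
W(r)=\frac2{\pi^2}\int_0^\infty\log\left|\coth\frac{z(r/\lambda)+y(\theta)}2\right|d\theta,\qquad J_\lambda=W(r_0).
\end{equation}

\begin{lemma}\label{lem:W}
The function $W$ has the following properties.
\begin{itemize}
\item[(a)] It is bounded, nonnegative and continuous on $\lambda\overline\Omega\setminus\{-\lambda\}$, and it vanishes on $\partial(\lambda\Omega)\setminus\{-\lambda\}$. It is harmonic in $\lambda\Omega\setminus(-\lambda,-r_0]$, and $W(\bar r)=W(r)$.
\item[(b)] $W(-r)\ge W(r)$ for $r\in\lambda\Omega$ with $\Re r\ge0$.
\item[(c)] $W(-r)=W(r)+1$ and $W(r)\le J_\lambda$ for $r\in[r_0,\lambda)$.
\item[(d)] $J_\lambda\to J$ as $\lambda\to1$.
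\end{itemize}
\end{lemma}

\begin{proof}
Write $z=z(r/\lambda)$.
We have $|\coth\frac{x+iv}2|^2=(\cosh x+\cos v)/(\cosh x-\cos v)$.
So for $|v|\le\pi/2$ the kernel $\log|\coth\frac{x+iv}2|$ lies between $0$ and $\log|\coth\frac x2|$, and it vanishes when $|v|=\pi/2$.
The dominating function belongs to $L^1\cap L^3$ and decays exponentially.
The image of $d\theta$ under $y(\cdot)$ has density $\cosh y\,(\sinh^2y-\sinh^2a)^{-1/2}$ on $(a,\infty)$, which belongs to $L^\infty+L^{3/2}$.
By H\"older's inequality, $W$ is a bounded continuous function of $z$ on the closed strip.
It tends to $0$ as $\Re z\to+\infty$.
The kernel is harmonic in the strip except at $0$. This proves (a).

The addition formulas give
\[
W(-r)-W(r)=\frac2{\pi^2}\int_0^\infty\log\left|\frac{\sinh y(\theta)+\sinh z}{\sinh y(\theta)-\sinh z}\right|d\theta.
\]
If $\Re z\ge0$, then $\Re\sinh z\ge0$, and (b) follows.
If $r\in[r_0,\lambda)$, then $\sinh z=\sinh a\cosh\varphi$ for some $\varphi\ge0$, and the right-hand side equals
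\[
\frac2{\pi^2}\int_0^\infty\log\left|\coth\frac{\theta+\varphi}2\coth\frac{\theta-\varphi}2\right|d\theta
=\frac2{\pi^2}\int_{-\infty}^\infty\log\left|\coth\frac\theta2\right|d\theta=1.
\]
Since $W$ decreases on $[0,\lambda)$, we obtain (c).

For (d), let $m=1/\sinh^2a$ and $k=\sqrt{m/(m+1)}=1/\cosh a$.
Using $\coth\frac{a+y}2=\frac{\cosh a+\cosh y}{\sinh a+\sinh y}$, we get
\[
J_\lambda=\frac2{\pi^2}\int_0^\infty\log\frac{\sqrt{m+1}+\sqrt{m+\cosh^2\theta}}{1+\cosh\theta}\,d\theta.
\]
This expression vanishes at $m=0$.
With the substitution $\cosh\theta=1/\cos\varphi$, its derivative in $m$ is
\[
\frac1{\pi^2\sqrt{m+1}}\int_0^\infty\frac{d\theta}{\sqrt{m+\cosh^2\theta}}=\frac{\mathbf K(k)}{\pi^2(m+1)}.
\]
Finally, $dm/(m+1)=2k\,dk/(1-k^2)$, and $1/\cosh a\to1-2q$ as $\lambda\to1$.
\end{proof}

We will use the extended maximum principle \citep[Section 3.6]{ransford}.
It states that a subharmonic function that is bounded above on a bounded domain, and has upper limit at most $M$ at all but finitely many boundary points, is at most $M$.

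\subsection{Lower bound}\label{sec:lower}

The lower bound holds locally at almost every ancestral state.
By symmetry it suffices to consider positive states.

\begin{theorem}\label{thm:lower}
Assume that $q<1/2$. For Lebesgue almost every $\rho>0$ and every $\gamma'>\gamma$,
\[
R_n(\{\rho,\ \rho-n^{-\gamma'}\})\ge(1/2-o(1))\,n^{-\gamma'}.
\]
\end{theorem}

Some states must be excluded.
The Hermite polynomials $\He_k$ satisfy $\E\,\He_k(Y_i)=r_i^k\He_k(\rho)$.
If $\He_k(\rho)=0$, the average of the $\He_k(Y_i)$ therefore distinguishes $\rho$ from $\rho-\delta$ whenever $n^{-1/2}\ll\delta\ll1$.
The next lemma gives the non-resonance condition that we need.

Let $A=-\partial_x^2+x\partial_x$.
Let $0<\nu_1<\nu_2<\cdots$ be its Dirichlet eigenvalues on $(-\rho,\rho)$, with eigenfunctions $e_j$ that are orthonormal for the weight $e^{-x^2/2}$.
Each $e_j$ is even or odd.
Standard Sturm-Liouville estimates give $cj^2\le\nu_j\le Cj^2$ and $|e_j'(\pm\rho)|\le Cj$.

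\begin{lemma}\label{lem:resonance}
For almost every $\rho>0$ there is $c>0$ such that
\begin{equation}\label{eq:resonance}
|\sin\pi\nu_j|\ge cj^{-2}\qquad\text{for all }j\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Conjugating by $e^{x^2/4}$ and rescaling shows that $\rho^2(\nu_j+1/2)$ is the $j$-th Dirichlet eigenvalue of $-\partial_x^2+\rho^4x^2/4$ on $(-1,1)$.
Restrict $\rho$ to a compact subinterval of $(0,\infty)$.
By the min-max principle, this eigenvalue is $(\pi j/2)^2+O(1)$ and is Lipschitz in $\rho$, uniformly in $j$.
For large $j$, the difference quotients of $\rho\mapsto\nu_j$ therefore lie between $-Cj^2$ and $-cj^2$.
So $\nu_j$ passes $O(j^2)$ integers, and it is within $j^{-2}$ of each on a set of measure $O(j^{-4})$.
By the Borel-Cantelli lemma, for almost every $\rho$ we have $\operatorname{dist}(\nu_j,\mathbb Z)\ge j^{-2}$ for all large $j$.
Each $\nu_j$ is strictly decreasing in $\rho$, so it is an integer for only countably many $\rho$.
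\end{proof}

Fix $\rho>0$ satisfying \eqref{eq:resonance}, and fix $\lambda\in(r_0,1)$.
Let $g=p_{r_0}(\rho,\cdot)$, and let $\|\psi\|$ be the norm in $L^2(g(y)\,dy)$.
By the second description of $\Omega$, the integral $\int|p_r(x,y)|^2g(y)^{-1}dy$ converges locally uniformly for $(r,x)\in\Omega\times\mathbb C$.
Thus, if $\|\psi\|\le1$, the function $u$ in \eqref{eq:u} is holomorphic on $\Omega\times\mathbb C$.
It is bounded on each compact subset by a constant that does not depend on $\psi$. Moreover,
\begin{equation}\label{eq:pde}
u(-r,-x)=u(r,x),\qquad r\,\partial_ru=Au.
\end{equation}
The second identity is the backward equation, continued analytically.
The following lemma is the central step. It converts a bound on $u(\cdot,\rho)$ into a bound on the sensitivity of $u$ to the ancestral state.

\begin{lemma}\label{lem:key}
For every $\eps>0$ there is a constant $C$ with the following property.
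If $N\ge1$, $\|\psi\|\le1$ and $|u(r,\rho)|\le e^{-NW(-r)}$ for all $r\in\lambda\Omega$, then
\[
|u_x(r,x)|\le Ce^{-NW(r)+\eps N}\qquad\text{for }r\in[r_0,\lambda],\ x\in[-\rho,\rho].
\]
\end{lemma}

\begin{proof}
Fix $r\in[r_0,\lambda]$ and write $E=e^{-NW(r)+\eps N}$.
Since $\eps$ is arbitrary, it suffices to prove a bound of the form $CN^CE$.
Let $D=\{\zeta\in\lambda\Omega:\Re\zeta>0\}$ and
\[
u_j(\zeta)=\int_{-\rho}^\rho u(\zeta,x)e_j(x)e^{-x^2/2}dx.
\]
By \eqref{eq:pde}, each $u_j$ is even or odd, and two integrations by parts give
\[
\zeta u_j'(\zeta)-\nu_ju_j(\zeta)=b_j(\zeta):=\Big[e^{-x^2/2}u(\zeta,x)e_j'(x)\Big]_{x=-\rho}^{x=\rho}.
\]
Note that $u(\zeta,-\rho)=u(-\zeta,\rho)$.
The hypothesis, Lemma \ref{lem:W}(a,b) and continuity imply
\begin{equation}\label{eq:b}
|b_j(\zeta)|+|b_j(-\bar\zeta)|\le Cj\,e^{-NW(\zeta)},\qquad\zeta\in\overline D.
\end{equation}
For a path $\Gamma$ in $\lambda\overline\Omega\setminus\{0\}$ from $r$ to $\zeta_1$, with powers continued along $\Gamma$, we have
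\begin{equation}\label{eq:voc}
u_j(r)=(r/\zeta_1)^{\nu_j}u_j(\zeta_1)-\int_\Gamma(r/\zeta)^{\nu_j}b_j(\zeta)\frac{d\zeta}\zeta.
\end{equation}
We choose the path according to the size of $\nu_j$.

\medskip
\emph{Step 1: large eigenvalues.}
By the uniform continuity of $W$ on $[r_0,\lambda]$, there is $\kappa_0>0$, independent of $r$, such that
$W(\zeta)+\frac{\kappa_0}2\log(\zeta/r)\ge W(r)-\eps$ for $\zeta\in[r,\lambda]$.
If $\nu_j>\kappa_0N$, then $(r/\zeta)^{\nu_j}e^{-NW(\zeta)}\le(r/\zeta)^{\nu_j/2}E$ on this segment.
Take $\Gamma=[r,\lambda]$ and recall that $W(\lambda)=0$. Then \eqref{eq:b} and \eqref{eq:voc} give
\[
|u_j(r)|\le E\,\{|u_j(\lambda)|+Cj/\nu_j\}.
\]
By Bessel's inequality, the sum of $|u_j(r)|^2$ over these $j$ is at most $CE^2$.

\medskip
\emph{Step 2: paths for the other eigenvalues.}
For $\kappa\in[0,\kappa_0]$, let $\Psi(\zeta)=W(\zeta)+\kappa\log|\zeta|$.
We claim that some polygonal path in $\overline D\setminus\{0\}$ joins $r$ to $\partial D$ and satisfies $\Psi\ge\Psi(r)-\eps/2$ throughout.
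This is trivial for $r=\lambda$.
Otherwise, let $O$ be the component of $\{\zeta\in D:\Psi(\zeta)>\Psi(r)-\eps/4\}$ that contains $r$.
The function $\Psi$ is harmonic and bounded above in $D$, and continuous on $\overline D\setminus\{0\}$.
If $\overline O$ did not meet $\partial D\setminus\{0\}$, then $\Psi$ would equal $\Psi(r)-\eps/4$ on $\partial O\setminus\{0\}$, contradicting the maximum principle.
So $\overline O$ contains a point $\zeta^*\in\partial D\setminus\{0\}$.
Move inside $O$ from $r$ to a point close to $\zeta^*$, and then straight towards $\zeta^*$ until $\partial D$ is first met. This proves the claim.

The same path, preceded by a short real segment, serves all nearby pairs $(r,\kappa)$ with $\eps$ in place of $\eps/2$.
Since $[r_0,\lambda]\times[0,\kappa_0]$ is compact, we obtain for every pair a path of length at most $C$ on which $|\zeta|\ge c$ and $\Psi\ge\Psi(r)-\eps$.

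\medskip
\emph{Step 3: small eigenvalues.}
Let $\nu_j\le\kappa_0N$, and take the path of Step 2 for $\kappa=\nu_j/N$. Along it,
\begin{equation}\label{eq:path}
|r/\zeta|^{\nu_j}e^{-NW(\zeta)}\le E.
\end{equation}
If its endpoint $\zeta_1$ lies on $\partial(\lambda\Omega)$, then $W(\zeta_1)=0$ and $|u_j(\zeta_1)|\le C$.
In this case \eqref{eq:b}--\eqref{eq:path} give $|u_j(r)|\le CjE$.

Otherwise, $\zeta_1$ lies on the imaginary axis.
Append the mirror image of the path in that axis.
The extended path ends at $-r$, and its argument changes by $\pi$ or $-\pi$.
Since $u_j(-r)=\pm u_j(r)$, \eqref{eq:b}--\eqref{eq:path} give
\[
|1\pm e^{\pm i\pi\nu_j}|\,|u_j(r)|\le CjE
\]
for some choice of signs.
The first factor is at least $|\sin\pi\nu_j|$, so $|u_j(r)|\le Cj^3E$ by \eqref{eq:resonance}.
These indices satisfy $j\le C\sqrt N$.
Together with Step 1, this shows that the norm of $u(r,\cdot)$ in $L^2(-\rho,\rho)$ is at most $CN^2E$.

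\medskip
\emph{Step 4: the derivative.}
We have $|u(r,x)|\le C$ for complex $|x|\le3\rho$.
Hence the Taylor polynomial $T$ of $u(r,\cdot)$ of degree $d$ approximates it in $C^1[-\rho,\rho]$ to within $C2^{-d}$.
Since $W$ is bounded, this is at most $E$ for some $d\le CN$.
The inequalities of Markov and Nikolskii on $[-\rho,\rho]$ state that $\|T'\|_\infty\le Cd^2\|T\|_\infty\le Cd^3\|T\|_2$.
We conclude that $|u_x(r,x)|\le CN^5E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\rho$ satisfy \eqref{eq:resonance}, and put $\rho'=\rho-n^{-\gamma'}$.
By Lemma \ref{lem:W}(d), we can choose $\lambda\in(r_0,1)$ and $\eps>0$ so that
\[
\rho-\rho'\le e^{-(1+2\eps)N},\qquad\text{where }N=\frac{\log n}{2(1+J_\lambda)}.
\]
Let $I=[r_0,\lambda)$, and let $\mathcal C$ be the convex hull of the functions
\[
\tfrac12g+\tfrac12p_r(\rho,\cdot)-p_{r'}(\rho',\cdot),\qquad r,r'\in I.
\]
Every element of $\mathcal C$ has the form $P-P'$, where $P\ge g/2$ is a $\rho$-mixture and $P'$ is a $\rho'$-mixture.
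In particular, $\chi^2(P',P)\le2\int(P-P')^2/g$.
Let $d_n$ be the distance from $0$ to $\mathcal C$ in the real Hilbert space $L^2(dy/g)$.
By Lemma \ref{lem:lecam}, it suffices to show that $d_n=o(n^{-1/2})$.

Suppose that $d_n>0$.
Projecting $0$ onto the closure of $\mathcal C$ gives a real function $\psi$ with $\|\psi\|\le1$ and $\int\psi f\ge d_n$ for all $f\in\mathcal C$.
The elements of $\mathcal C$ have integral zero, so we may centre $\psi$ and assume that $\int\psi g=0$.
Write $F(r)=u(r,\rho)$ and $\Delta(r)=u(r,\rho)-u(r,\rho')$. Then $F(r_0)=0$ and
\[
\tfrac12F(r)-F(r')+\Delta(r')\ge d_n,\qquad r,r'\in I.
\]
Setting one or both of $r,r'$ equal to $r_0$, we obtain
\begin{equation}\label{eq:separation}
d_n\le\Delta(r_0),\qquad -2\Delta(r_0)\le F(r)\le\Delta(r)\quad(r\in I).
\end{equation}

Let $C_0\ge1$ be a bound for $|F|$ on $\lambda\overline\Omega$ that is valid for all $\|\psi\|\le1$, and let
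\[
M=\max\Big\{C_0,\ \sup_{r\in I}|F(r)|e^{NW(-r)}\Big\}<\infty.
\]
The function $\log|F(r)|+NW(-r)$ is subharmonic and bounded above in $\lambda\Omega\setminus I$.
Its boundary values are at most $\log M$, except possibly at $\lambda$.
Hence $|F(r)|\le Me^{-NW(-r)}$ on $\lambda\Omega$.
Applying Lemma \ref{lem:key} to $\psi/M$ and using Lemma \ref{lem:W}(c), we get, for large $n$,
\begin{equation}\label{eq:Delta}
|\Delta(r)|\le CM(\rho-\rho')e^{-NW(r)+\eps N}\le CMe^{-\eps N}e^{-NW(-r)},\qquad r\in I.
\end{equation}
Since $W(-r)\le W(-r_0)$ on $I$, \eqref{eq:separation} and \eqref{eq:Delta} imply that $M\le\max\{C_0,\,2Ce^{-\eps N}M\}$.
For large $n$ this forces $M=C_0$. Therefore
\[
d_n\le\Delta(r_0)\le Ce^{-\eps N}e^{-N(1+J_\lambda)}=o(n^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every compact interval $\Theta$, we have $R_n(\Theta)\le n^{-\gamma+o(1)}$.
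If $q>1/2$, then $R_n(\Theta)\le Cn^{-1/2}$.
\end{theorem}

For $q<1/2$, we need a test function whose mean changes sign near a prescribed state $x_0$, whatever the edge length is.

\begin{lemma}\label{lem:test}
Let $q<1/2$, $\lambda>1$ and $\eps\in(0,1/6)$, and let $\Theta'$ be a compact interval.
For all large $N$ and all $x_0\in\Theta'$, there is a real polynomial $\psi$ such that, for $r\in[r_0,1)$ and $x\in\Theta'$:
\begin{itemize}
\item[(a)] $\operatorname{sign}(x-x_0)\,u(r,x)\ge\frac14e^{-(1+J_\lambda-3\eps)N}$ whenever $e^{-(1-3\eps)N}\le|x-x_0|\le e^{-3\eps N}$;
\item[(b)] $\int\psi(y)^2p_r(x,y)\,dy\le C$, where $C$ does not depend on $N,x_0,r,x$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial that imitates $e^{-NW}$.}
Fix $\lambda'\in(1,\lambda)$ and let $L=\lambda'\overline\Omega$. The product
\[
B(r)=\prod_{j\ge1}\tanh\frac{z(r/\lambda)+y(j\pi^2/(2N))}2
\]
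converges locally uniformly in $\lambda\Omega$, is real on the real axis, and satisfies $|B|\le1$.
The quantity $-N^{-1}\log|B(r)|$ is a right-endpoint Riemann sum for \eqref{eq:W}.
For $r\in[r_0,1]$ the integrand decreases in $\theta$, so $B(r)\ge e^{-NW(r)}$.

For a bound in the other direction, truncate the nonnegative integrand at height $T$ and restrict it to $\theta\le T$.
The truncated integrand is continuous on $L\times[0,T]$, so its Riemann sums converge uniformly on $L$.
As $T\to\infty$, the truncated integrals increase to $W$, uniformly on $L$ by Dini's theorem.
Thus $|B|\le e^{-NW+\eps N}$ on $L$ for large $N$.

The set $L$ is symmetric about the real axis and has connected complement.
By Runge's theorem, there is a real polynomial $G(r)=\sum_kG_kr^k$ within $\frac12e^{-N\sup W}$ of $B$ on $L$. Then
\begin{equation}\label{eq:G}
G\ge\tfrac12e^{-NW}\ \text{ on }[r_0,1],\qquad|G|\le2\min\{1,e^{-NW+\eps N}\}\ \text{ on }L.
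\end{equation}
Choose $\eta>0$, independently of $N$, such that $re^\zeta\in L$ and $|W(re^\zeta)-W(r)|\le\eps$ whenever $|r^2-q|\le(1+\eta)(1-q)$ and $|\zeta|\le\eta$.

\medskip
\emph{Step 2: the test function.}
For $k\in\mathbb C$, let $S(x,k)$ solve $AS=kS$ with $S(x_0,k)=0$ and $S_x(x_0,k)=1$.
It is entire in $k$.
By Gronwall's inequality, $|\partial_x^iS(x,k)|\le Ce^{C\sqrt{|k|}}$ for $i\le2$ and for $x,x_0$ in a bounded interval.
Write $S(x,k)=\sum_mS_m(x)k^m$.
Cauchy's estimate on the circle $|k|=m^2$ gives $|\partial_x^iS_m(x)|\le C^{m+1}/(m!)^2$. Define
\[
v(r,x)=\sum_kG_kr^kS(x,k)=\sum_mS_m(x)\,(r\partial_r)^mG(r).
\]
Then $v(r,x_0)=0$ and $v_x(r,x_0)=G(r)$.
Since $|(r\partial_r)^mG(r)|\le m!\,\eta^{-m}\max_{|\zeta|\le\eta}|G(re^\zeta)|$, we have
\begin{equation}\label{eq:v}
|\partial_x^iv(r,x)|\le C\max_{|\zeta|\le\eta}|G(re^\zeta)|,\qquad i\le2.
\end{equation}
For an integer $k\ge0$, the function $S(x,k)+(-1)^kS(-x,k)$ solves Hermite's equation and has the parity of $k$.
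It is therefore a multiple of $\He_k(x)$. Hence
\[
\psi(y)=v(1,y)+v(-1,-y)
\]
is a real polynomial.
Because $\int\He_k(y)p_r(x,y)dy=r^k\He_k(x)$, its mean is $u(r,x)=v(r,x)+v(-r,-x)$.
Taylor's formula, \eqref{eq:G}, \eqref{eq:v} and Lemma \ref{lem:W}(c) give
\[
|u(r,x)-(x-x_0)G(r)|\le Ce^{-NW(r)+2\eps N}\{(x-x_0)^2+e^{-N}\},\qquad r\in[r_0,1).
\]
In the range stated in (a), the right-hand side is at most $Ce^{-\eps N}|x-x_0|e^{-NW(r)}$.
Now (a) follows from \eqref{eq:G} and $W(r)\le J_\lambda$.

\medskip
\emph{Step 3: the second moment.}
Expand $\psi(y)=\sum_kc_k\He_k(y/\sqrt{1-q})/\sqrt{k!}$ and put $\xi=(q-r^2)/(1-q)$.
The generating function of the Hermite polynomials gives the polynomial identities
\[
u(r,0)=\sum_mc_{2m}\frac{\sqrt{(2m)!}}{2^mm!}\,\xi^m,\qquad
u_x(r,0)=\frac r{\sqrt{1-q}}\sum_mc_{2m+1}\frac{\sqrt{(2m+1)!}}{2^mm!}\,\xi^m.
\]
Both ratios of factorials are at least $(2m+1)^{-1/2}$.
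When $|\xi|=1+\eta$, the left-hand sides are bounded by \eqref{eq:G} and \eqref{eq:v}, and $|r|^2\ge1-2q$.
Cauchy's estimate yields $c_k^2\le C(k+1)(1+\eta)^{-k}$.
Let $\omega=(1+\eta)^{-1/2}$.
By the Cauchy-Schwarz inequality and Mehler's formula,
\[
\psi(y)^2\le C\sum_{k\ge0}\frac{\omega^k}{k!}\He_k\Big(\frac y{\sqrt{1-q}}\Big)^2
=\frac C{\sqrt{1-\omega^2}}\exp\Big(\frac\omega{1+\omega}\cdot\frac{y^2}{1-q}\Big).
\]
Since $\omega/(1+\omega)<1/2$ and $1-r^2\le1-q$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We begin with the scale function $s(y)=\int_0^ye^{x^2/2}dx$.
If $Y\sim\mathcal N(r\rho,1-r^2)$, then $\E s(Y)=s(\rho)$.
Indeed, both sides vanish at $\rho=0$, and the derivative of the left-hand side is $r\,\E e^{Y^2/2}=e^{\rho^2/2}$.
Also, $\E|s(Y)|^p$ is bounded over $r\in[r_0,1)$ and $\rho\in\Theta$ whenever $p(1-q)<1$.
If $q>1/2$, we may take $p=2$.
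Since $s'\ge1$, the estimator $s^{-1}(n^{-1}\sum_is(Y_i))$ then has error at most $Cn^{-1/2}$.

Now let $q\le1/2$.
Form $\ell=\lceil\log^2n\rceil$ disjoint blocks of $\lfloor n/\ell\rfloor$ leaves.
We use the standard median device: if each block independently has some property with probability at least $3/4$, then a strict majority has it with probability at least $1-e^{-\ell/8}$.
For independent centred variables and $1\le p\le2$, we have $\E|\sum X_i|^p\le2\sum\E|X_i|^p$ \citep{bahr}.
Hence, for every $b<q$ and large $n$, each block average of $s(Y_i)$ is within $n^{-b}$ of $s(\rho)$ with probability at least $3/4$.
Apply $s^{-1}$ to the median of these averages and project onto $\Theta$.
The resulting estimator $\tilde\rho$ satisfies
\begin{equation}\label{eq:pilot}
\Pr(|\tilde\rho-\rho|>n^{-b})\le e^{-\ell/8}.
\end{equation}
This settles the case $q=1/2$.

For $q<1/2$ we refine $\tilde\rho$.
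Take $\lambda>1$, $\eps\in(0,q/3)$, $N=\log n/\{2(1+J_\lambda)\}$ and $\delta=e^{-(1-3\eps)N}$.
Let $\Theta'$ be the closed $1$-neighbourhood of $\Theta$.
For each grid point $x_0\in\delta\mathbb Z\cap\Theta'$, take $\psi$ from Lemma \ref{lem:test}.
Call $x_0$ \emph{low} if a strict majority of the block averages of $\psi(Y_i)$ is positive.

Suppose that $\delta\le|\rho-x_0|\le e^{-3\eps N}$.
The mean of each block average then has the sign of $\rho-x_0$ and modulus at least $\frac14n^{-1/2}e^{3\eps N}$.
Its variance is at most $C\ell/n$.
By Chebyshev's inequality, it has the correct sign with probability at least $3/4$ for large $n$.
There are at most $Cn$ grid points.
So, outside an event of probability at most $Cne^{-\ell/8}$, every such $x_0$ is low exactly when $x_0<\rho$, and $|\tilde\rho-\rho|\le n^{-q/2}$ by \eqref{eq:pilot}.

Let $\hat\rho$ be the projection onto $\Theta$ of the largest low grid point within $\frac12e^{-3\eps N}$ of $\tilde\rho$.
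Set $\hat\rho=\tilde\rho$ if there is no such point.
Both $n^{-q/2}$ and $\delta$ are $o(e^{-3\eps N})$.
Outside the exceptional event, the search window therefore contains a low point in $[\rho-2\delta,\rho-\delta]$ and no low point above $\rho+\delta$.
Thus $\E|\hat\rho-\rho|\le2\delta+Cne^{-\ell/8}$, uniformly in $\rho$ and $\mathbf t$.
We finish by letting $\eps\to0$ and $\lambda\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Theorem \ref{thm:upper}.
If $q<1/2$, apply Theorem \ref{thm:lower}, or its mirror image, at a suitable interior point of $\Theta$.
If $q\ge1/2$, take all $t_i=h$.
This is a Gaussian location problem, whose minimax error is at least $cn^{-1/2}$.
\end{proof}

\section{Models with hard bounds}

We turn to the other three models of \citet{vu}.
They share a simple obstruction.
A trait that starts at the bound $0$ reaches a nearby level $\delta$ very quickly, and from then on it evolves as if it had started at $\delta$.
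The short delay can be absorbed into the unknown edge length.

To make this precise, start the process at $0$ and let $T$ be its hitting time of $\delta$.
Let $\beta=\Pr(T\ge h)$, and let $Q(dy)=\Pr(Y(h)\in dy,\,T\ge h)$.
The strong Markov property gives
\begin{equation}\label{eq:delay}
P:=P_h(0,\cdot)=(1-\beta)P'+Q,
\end{equation}
where $P'$ is the $\delta$-mixture whose mixing measure is the law of $h-T$ given $T<h$.

\subsection{Reflected and bounded Brownian motion (RBM and BBM) models}

In these models \citep{boucher}, the trait is a Brownian motion with variance parameter $\sigma^2$ that is reflected at $0$ (RBM), or at $0$ and $1$ (BBM).

\begin{theorem}\label{thm:reflected}
Under the RBM model and under the BBM model,
\[
R_n([0,1])=(1+o(1))\,\frac{\pi\sigma}4\sqrt{\frac h{\log n}}.
\]
\end{theorem}

\begin{proof}
Put $K_n=\sqrt{\log n/(\pi^2\sigma^2h)}$, so that the claimed value is $1/(4K_n)$. Fix $\eps\in(0,1)$.

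\medskip
\emph{Lower bound.}
Take $\delta=(1-\eps)/(2K_n)$ in \eqref{eq:delay}.
In both models, $Q$ is supported on $[0,\delta]$, where its density satisfies
\[
Q(y)=\frac2\delta\sum_{j=1,3,5,\dots}\cos\Big(\frac{j\pi y}{2\delta}\Big)e^{-j^2\pi^2\sigma^2h/(8\delta^2)}
\le\frac C\delta\,n^{-1/\{2(1-\eps)^2\}}=o(n^{-1/2}).
\]
In particular $\beta=o(n^{-1/2})$.
Moreover, $P\ge c$ on $[0,\delta]$ and $P'-P=(\beta P-Q)/(1-\beta)$. Hence
$\chi^2(P',P)\le C(\beta^2+\int Q^2)=o(1/n)$.
Lemma \ref{lem:lecam} gives $R_n([0,1])\ge(1-\eps-o(1))/(4K_n)$.

\medskip
\emph{Upper bound.}
In both models, for every integer $k$,
\begin{equation}\label{eq:cos}
\E\cos(\pi kY_i)=e^{-\pi^2\sigma^2k^2t_i/2}\cos(\pi k\rho).
\end{equation}
\citet{vu} invert this identity for $k=1$. We use only its sign, but for many $k$.
Let $K=\lfloor(1-\eps)K_n\rfloor$, $\tau=K^{-3}$ and $Z_k=n^{-1}\sum_i\cos(\pi kY_i)$. Define
\[
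\mathcal A=\{x\in[0,1]:Z_k\cos(\pi kx)>0\text{ for all }1\le k\le K\text{ with }|\cos(\pi kx)|\ge\tau\}.
\]
For $k\le K$, the exponential factor in \eqref{eq:cos} is at least $n^{-(1-\eps)/2}$.
By Hoeffding's inequality, $\rho\in\mathcal A$ with probability $1-O(1/n)$, uniformly in $\rho$ and $\mathbf t$.
We estimate $\rho$ by $(\inf\mathcal A+\sup\mathcal A)/2$, or by $0$ if $\mathcal A$ is empty.
It suffices to prove that $\mathcal A$ has diameter at most $(1+o(1))/(2K)$.

Call the points $(2j+1)/(2k)$, for $j\in\mathbb Z$ and $1\le k\le K$, \emph{zeros of order $k$}.
We first show that if $x<x'$ belong to $\mathcal A$, then $[x+\tau,x'-\tau]$ contains no zero.
Otherwise, choose a zero in this interval whose order $k$ is minimal.
Between two consecutive zeros of order $k$ in $[0,1]$ lies a zero of order $k-1$, at distance at least $1/(2K^2)\ge2\tau$ from both.
Zeros outside $[0,1]$ are at distance at least $1/(2K)$ from $[0,1]$.
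By minimality, $[x-\tau,x'+\tau]$ therefore contains no second zero of order $k$.
Then $\cos(\pi kx)$ and $\cos(\pi kx')$ have opposite signs and modulus at least $\tau$, which contradicts the definition of $\mathcal A$.

It remains to bound the length of an interval $[x,x+l]\subset[0,1]$ without zeros.
The zeros include $1/2$ and are symmetric about it, so we may assume that $x+l<1/2$.
Suppose first that $x\ge K^{-2/3}$.
As $k$ runs from $K-\lceil K^{2/3}\rceil$ to $K$, the number $kx$ increases by at least $1$ in steps smaller than $1/2$.
For some such $k$, its fractional part lies in $[0,1/2]$.
The absence of zeros then forces $kl<1/2$, so $l\le(1+o(1))/(2K)$.
Suppose next that $x<K^{-2/3}$.
The interval lies either in $[0,\frac1{2K})$ or in $(\frac1{2k+2},\frac1{2k})$ for some $k<K$.
In the second case, $l\le4x^2=o(1/K)$.
Letting $\eps\to0$ completes the proof.
\end{proof}

Under the BBM model, the loss of polynomial rates is not confined to ancestral states near the bounds.

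\begin{theorem}\label{thm:interior}
Under the BBM model, for every compact interval $\Theta\subset[0,1]$ of positive length, there is a constant $C$ such that $R_n(\Theta)\ge\exp(-C\sqrt{\log n})$ for all large $n$.
\end{theorem}

\begin{proof}
We use a finite version of the moment method of \citet{fattorini}.
Choose a rational number $\rho'$ with odd denominator in the interior of $\Theta$.
Then $|\cos(\pi k\rho')|\ge c$ for all integers $k$.
Let $\rho=\rho'+\delta$ and $K=\lceil2K_n\rceil$, with $K_n$ as above.
For $0\le j,k\le K$, put
\[
s_j=h-\frac{K-j}{K^2},\qquad x_k=\exp\Big(-\frac{\pi^2\sigma^2k^2}{2K^2}\Big).
\]
Let $P$ be the $\rho$-mixture with weight $1/(K+1)$ at each $s_j$.
We look for a $\rho'$-mixture $P'$ with weights $1/(K+1)+c_j$.
By \eqref{eq:cos}, the cosine coefficients of $P$ and $P'$ agree up to order $K$ if
\[
\sum_{j=0}^Kc_jx_k^j=\Big(\frac{\cos\pi k\rho}{\cos\pi k\rho'}-1\Big)\frac1{K+1}\sum_{j=0}^Kx_k^j,\qquad0\le k\le K.
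\]
The right-hand sides are $O(K\delta)$, and the equation for $k=0$ says that $\sum_jc_j=0$.
Since $|x_k-x_i|\ge c(k-i)^2/K^2$ and $k!(K-k)!\ge(K/2e)^K$, we have $\prod_{i\ne k}|x_k-x_i|\ge C^{-K}$.
So the Lagrange polynomials for the points $x_k$ have coefficients bounded by $C^K$.
These coefficients are the entries of the inverse Vandermonde matrix.
Hence $|c_j|\le C_1^K\delta$ for some constant $C_1\ge1$, and the choice $\delta=(2C_1)^{-K}$ makes all weights nonnegative.

For large $n$, all $s_j$ are at least $h/2$. Thus $P\ge c$ on $[0,1]$ and
\[
\sup_y|P(y)-P'(y)|\le4\sum_{k>K}e^{-\pi^2\sigma^2k^2h/4}\le C/n.
\]
Therefore $\chi^2(P',P)=O(n^{-2})$, and Lemma \ref{lem:lecam} applies.
\end{proof}

\subsection{Cox-Ingersoll-Ross (CIR) model}

Here $dY=\alpha(\mu-Y)\,dt+\sigma\sqrt Y\,dB$ on $[0,\infty)$, with $\alpha,\mu,\sigma>0$.

\begin{theorem}
Under the CIR model, $R_n([0,1])\ge(1-o(1))\,\alpha\mu h/(16\log n)$.
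\end{theorem}

\begin{proof}
Take $\delta=\alpha\mu h/(8\log n)$ in \eqref{eq:delay}.
For large $n$, the drift is at least $\alpha\mu/2$ on $[0,\delta]$.
By optional stopping, $\E T\le2\delta/(\alpha\mu)$ from every starting point in $[0,\delta]$.
So the process reaches $\delta$ before time $4\delta/(\alpha\mu)$ with probability at least $1/2$.
The Markov property gives $\beta\le2^{-\lfloor2\log n\rfloor}=o(1/n)$.
Since $d_\TV(P',P)\le\beta$, the result follows from Lemma \ref{lem:lecam}.
\end{proof}

\section{Discussion and Conclusion}

On a star tree with known branch lengths, the estimator of \citet{vu} converges at a polynomial rate under all four models, with an exponent that does not depend on the height.
We have shown how far this can be carried over to unknown lengths.
Under the OU model, the exponent $1/2$ survives exactly up to half of a phylogenetic half-life, and \eqref{eq:gamma} gives the best possible exponent at every height.
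Under the RBM, BBM and CIR models, no estimator attains a polynomial rate uniformly over ancestral states in $[0,1]$, however small $h$ is.

These are worst-case results, and they allow the leaves to lie at different unknown depths.
This is the natural setting when lineages evolve at different unknown speeds.
The lower bounds do not apply when the leaf depths are known, or are known to be equal.
The upper bounds are proved for star trees with a known bound $h$.
In particular, they do not decide the question of \citet{vu} about consistency on general trees.

Some rates remain to be determined.
Theorems \ref{thm:reflected} and \ref{thm:interior} leave a gap for the BBM model when $\Theta$ stays away from both bounds, and for the CIR model we have only a lower bound.
It would also be useful to know whether the OU exponent can be attained without knowledge of $h$.

\end{document}
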